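# Bounds for the Weights and the Learning Complexity of Analog Neural Nets with Rounding Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maass proved that in a piecewise linear neural net whose gates have fan-out one, real weights can be replaced by rationals with polynomially many bits. We determine what becomes of this theorem if the net may also contain rounding gates $y\mapsto\lfloor y\rfloor$, which have infinitely many linear pieces. For fan-out one, exponentially many bits suffice at every depth, and they are necessary already at depth 2. Training such nets is NEXP-complete, even for one hidden layer and boolean inputs.

If a single gate has fan-out two, there is no computable bound for the weights at all. We construct a fixed net of this type that is PAC-learnable in polynomial time by a larger net, but is not properly PAC-learnable within any computable time bound. Nevertheless, nets of constant depth and polynomial size with rounding gates and arbitrary real weights compute only boolean functions in $TC^0$.

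**Keywords:** Neural networks, analog computing, size of weights, learning complexity, linear arithmetic with divisibility

## 1 Introduction

We consider feedforward neural nets with real weights and a boolean output. Besides gates with piecewise linear activation functions they may contain *rounding gates*, which output the integer part of a weighted sum. We ask how large the weights of a given net must be in order to realize all functions that it can compute on inputs of bounded bit-length.

For a linear threshold gate with $m$ boolean inputs, $\Theta(m\log m)$ bits per weight are sufficient and necessary ([Mu], [Has]). Maass ([M], Theorem 2.1) obtained a polynomial bound for analog nets of any depth, under two assumptions. Every gate has fan-out at most 1, and every activation function is piecewise linear with parameters of bounded bit-length $a$. He points out that the number of pieces may be as large as $2^a$. Thus his theorem covers rounding gates that saturate outside a range of size $2^a$.

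It is natural to ask whether the saturation matters. A gate without saturation is simpler to describe, and its additional pieces are all translates of one piece. We show that it matters a great deal. Moreover the assumption on the fan-out, which looks like a technical convenience in [M], turns out to be the border between decidability and undecidability.

Nets with rounding gates have been studied in approximation theory ([SYZ], [Y]). Work on the magnitude of parameters in that area (e.g. [LSYZ]) concerns tradeoffs with size and approximation error. We know of no earlier bound for the weights that a given net with rounding gates may require.

More is known about the *loading problem*, i.e. the question whether a given net can be made consistent with a given sample. It is NP-complete for threshold gates ([J], [BR]), and versions with several real outputs are $\exists\mathbf R$-complete ([AKM], [BHJMW]). For activation functions with finitely many rational polynomial pieces it always lies in PSPACE [C]. Hence no superpolynomial lower bound can be proved there without separating P from PSPACE. Undecidability has been derived from Hilbert's tenth problem by Wiklicky [W], and for sine gates by Hankala, Hannula, Kontinen and Virtema [HHKV]. In the latter result the net is part of the instance, has real outputs, and may contain frozen weights. In our results all weights are programmable and the output is a single bit.

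In section 2 we show that weights of exponential bit-length suffice for nets of fan-out one. In the normal form of [M], each rounding gate contributes conditions which say that certain parameters are *divisible* by its scaling parameter. This places the problem within existential linear arithmetic with divisibility.

In section 3 we prove a converse. One hidden layer of rounding gates already requires exponentially many bits, and its loading problem is as hard as that whole theory. With a recent result of Barros, Cadilhac and Pérez [BCP] it follows that the loading problem is NEXP-complete. It is therefore decidable, but provably not in NP. The main technical obstacle is that a finite sample cannot force any equation between weights, whereas divisibility is destroyed by the slightest error. We overcome this by a method that recovers exact integer arithmetic from constraints which hold only approximately.

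In section 4 we extend the simulation by threshold circuits from [M] to nets with rounding gates. Hence at constant depth, and for boolean inputs, the huge weights can be avoided by a polynomial enlargement of the net.

In section 5 we construct a fixed net, which is a tree with one additional edge, whose weights obey no computable bound. This yields an extreme instance of the effect discussed in Remark 4.2 of [M], that additional units make learning easier: enlarging the net lowers the learning time from "not computably bounded" to polynomial. Proper and improper learning had previously been separated under complexity assumptions [PV], and for classes that were built by recursion-theoretic methods [DKRS].

**Definition 1.1** *A (first order) net $\mathcal N$ is an acyclic directed graph with $n$ input nodes and one output gate. Each gate $g$ applies a fixed activation function $\gamma^g$ to its argument, which is a weighted sum of the outputs of its predecessors plus a bias. The net outputs 1 if the value of the output gate is at least an outer threshold $T_{out}$, and 0 otherwise.*

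*The weights, the biases and $T_{out}$ are the $w$ programmable parameters. For $\alpha\in\mathbf R^w$ we write $\mathcal N^\alpha:\mathbf R^n\to\{0,1\}$ for the resulting function, and $\|\alpha\|:=\max_i|\alpha_i|$. The net has fan-out one if every gate has fan-out at most 1. Input nodes are not restricted.*

**Definition 1.2** *A function $\gamma$ is piecewise linear if there are finitely many thresholds $t_1<\dots<t_k$ such that $\gamma(y)=a_iy+b_i$ for $t_i\le y<t_{i+1}$, where $t_0=-\infty$ and $t_{k+1}=\infty$. The thresholds and the numbers $a_i,b_i$ are its parameters. Piecewise polynomial functions are defined in the same way.*

*Let $\mathbf Q_a$ be the set of multiples of $2^{-a}$ of absolute value less than $2^a$. A rounding net over $\mathbf Q_a$ is a net in which each activation function is either $y\mapsto\lfloor y\rfloor$ or piecewise linear with parameters from $\mathbf Q_a$.*

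**Definition 1.3** *A sample $S$ is a finite list of examples $(x,y)\in\mathbf R^n\times\{0,1\}$. An assignment $\alpha$ is consistent with $S$ if $\mathcal N^\alpha(x)=y$ for all of them. The loading problem asks, for a rounding net and a sample over $\mathbf Q_a$, whether a consistent real assignment exists.*

**Remark 1.4** Let EPAD be the set of true existential sentences over $\mathbf Z$ whose atoms are inequalities $f\ge0$ and divisibilities $f\mid g$. Here $f,g$ are affine functions with integer coefficients written in binary. This set is decidable ([Be], [Li]). We use two further facts.

**(F1)** (Lechner, Ouaknine, Worrell [LOW]) Every sentence of length $\ell$ in EPAD has a witness of bit-length at most $2^{\ell^{O(1)}}$.

**(F2)** ([BCP]) EPAD is NEXP-hard.

The second fact is taken from a preprint. It is used only for the last sentence of Theorem 3.1.

## 2 A Bound for the Size of Weights in Rounding Nets of Fan-out One

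**Theorem 2.1** *Let $\mathcal N$ be a rounding net over $\mathbf Q_a$ of fan-out one and arbitrary depth, with $n$ inputs and $w$ programmable parameters. Then for every $\alpha\in\mathbf R^w$ there is an $\alpha'\in\mathbf Q^w$, with numerators and denominators of bit-length at most $2^{(a+w)^{O(1)}}$, such that $\mathcal N^{\alpha}$ and $\mathcal N^{\alpha'}$ agree on $\mathbf Q_a^n$.*

**Remark 2.2** It follows that the loading problem for rounding nets of fan-out one is in NEXP. One guesses $\alpha'$ and evaluates the net on the sample in exact arithmetic.

**Proof of Theorem 2.1:** We will describe the computations of $\mathcal N^\alpha$ by polynomially many divisibilities and exponentially many linear inequalities. The following standard lemma will remove the inequalities.

**Lemma 2.3** (see [GS] and ch. 17 in [Sch]) *Let $Ap\ge b$ be a system in $N$ variables with integer entries of absolute value at most $L\ge1$, and let $p$ be an integer solution. Then $p=q+\sum_{i=1}^N\lambda_ig_i$ with $\lambda_i\in\mathbf N$, where $q,g_1,\dots,g_N$ are integer vectors with $Aq\ge b$ and $Ag_i\ge0$, whose entries have absolute value at most $(N+1)!\,L^N$.*

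**Proof:** Intersect the polyhedron with an orthant that contains $p$, so that it has vertices. By Carathéodory's theorem $p=y+\sum_{i=1}^N\mu_ig_i$ with $\mu_i\ge0$, where $y$ is a convex combination of vertices and each $g_i$ is 0 or generates an extreme ray of the recession cone. By Cramer's rule we can take the $g_i$ integral, with the entries of $y$ and $g_i$ bounded by $N!\,L^N$. Set $\lambda_i:=\lfloor\mu_i\rfloor$ and $q:=p-\sum\lambda_ig_i=y+\sum(\mu_i-\lambda_i)g_i$. ∎

We first make $\alpha$ rational. Since $\mathbf Q_a^n$ is finite, we can lower $T_{out}$ slightly so that it equals none of the output values. Then we go through the gates from the output towards the inputs and increase each bias slightly. All pieces, including those of $\lfloor y\rfloor$, are closed on the left and open on the right. Hence this moves the arguments of the current gate into the interior of their pieces, and a sufficiently small increase preserves what was achieved before. Afterwards the function on $\mathbf Q_a^n$ is unchanged, and it is the same for all assignments in a neighbourhood. So we may assume that $\alpha$ is rational and that no weight is 0.

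Next we pass to the normal form of [M]. Let $c_g>0$ be the product of the absolute values of the weights on the path from gate $g$ to the output gate. This path is unique, since $\mathcal N$ has fan-out one. Let $\sigma_g$ be the sign of the weight on the edge that leaves $g$. Let $A_g(x)$ and $O_g(x)$ be the argument and the output of $g$, both multiplied by $c_g$. Then

$$A_g(x)=\beta_{g,0}+\sum_{x_i\to g}\beta_{g,i}x_i+\sum_{h\to g}\sigma_hO_h(x),\qquad O_g(x)=c_g\,\gamma^g\big(A_g(x)/c_g\big),\tag{1}$$

where the $\beta_{g,i}$ are the bias and the input weights of $g$, multiplied by $c_g$. The net outputs 1 if and only if $O_{out}(x)\ge\beta_{out}:=c_{out}T_{out}$.

Conversely, keep the signs $\sigma_g$ fixed. Then any numbers $\beta$ and $c>0$ define an assignment for $\mathcal N$ that satisfies (1). Its parameters are the quotients $\beta_{g,i}/c_g$, $\sigma_hc_h/c_g$ and $\beta_{out}/c_{out}$.

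We now treat $\beta$ and $c$ as variables, and refer to their values under $\alpha$ as their *given values*. Set $D:=2^{a(w+1)}$. By induction on the depth of $g$ we define, for every $x\in\mathbf Q_a^n$, linear forms $\hat A_{g,x}$ and $\hat O_{g,x}$ together with some constraints. The form $\hat A_{g,x}$ is defined by the first equation in (1), with $\hat O_{h,x}$ in place of $O_h(x)$.

Suppose that $\gamma^g$ is piecewise linear, and that $\mathcal N^\alpha$ uses its $i$-th piece for input $x$. We set $\hat O_{g,x}:=a_i\hat A_{g,x}+b_ic_g$ and impose $t_ic_g\le\hat A_{g,x}<t_{i+1}c_g$, omitting infinite bounds.

Suppose that $g$ is a rounding gate. Write $\hat A_{g,x}=\sum_{j=1}^r z_j(x)\,p_j$, where the list of variables $p_1,\dots,p_r$ does not depend on $x$. We introduce new variables $u_1,\dots,u_r$, also independent of $x$. The given value of $u_j$ is the multiple of $Dc_g$ with $0\le p_j-u_j<Dc_g$. Let $\nu(x)$ be the integer $\lfloor\sum_jz_j(x)(p_j-u_j)/c_g\rfloor$, evaluated at the given values. We set

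$$\hat O_{g,x}:=\sum_{j=1}^rz_j(x)\,u_j+\nu(x)\,c_g$$

and impose

$$Dc_g\mid u_j\quad(j=1,\dots,r),\qquad 0\le\hat A_{g,x}-\hat O_{g,x}<c_g.\tag{2}$$

Finally we impose $c_g>0$ for all $g$. For every $x$ we impose whichever of $\hat O_{out,x}\ge\beta_{out}$ and $\hat O_{out,x}<\beta_{out}$ holds for the given values.

At depth $l$ the coefficients of these forms have denominators that divide $2^{a(l+1)}$. In particular every $Dz_j(x)$ is an integer. Hence (2) implies that $\hat O_{g,x}$ is an integer multiple of $c_g$, and therefore that $\hat O_{g,x}=c_g\lfloor\hat A_{g,x}/c_g\rfloor$. By induction on the depth, the given values satisfy all constraints. Likewise, for *any* solution of the constraints the forms evaluate to $A_g(x)$ and $O_g(x)$ in the net defined by that solution. Thus every solution defines a net that agrees with $\mathcal N^\alpha$ on $\mathbf Q_a^n$.

It remains to bound the size of the system. For both types of gates, the list of variables for $\hat O_{g,x}$ is longer by one than that for $\hat A_{g,x}$. So its length is at most the number of variables $\beta,c$ in the subtree of $g$, and there are $O(w^2)$ variables and divisibilities altogether. Since $|\nu(x)|\le D\sum_j|z_j(x)|+1$, the sum of the absolute values of the coefficients grows by a factor $O(wD)$ per level. Hence all coefficients have $O(aw^2)$ bits.

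All constraints are homogeneous, so a multiple of the given values is an integer solution. We multiply the inequalities by $D$ and replace each strict inequality $f>0$ by $f\ge1$. Lemma 2.3 now gives vectors $q,g_i$ of polynomial bit-length such that $q+\sum\lambda_ig_i$ satisfies all inequalities for *every* $\lambda\ge0$, and all divisibilities for *some* integral $\lambda\ge0$. The latter statement is a sentence in EPAD of length $(a+w)^{O(1)}$. By (F1) it has a witness of bit-length $2^{(a+w)^{O(1)}}$, and this witness yields $\alpha'$. ∎

## 3 Lower Bounds for Neural Nets with One Hidden Layer of Rounding Gates

Call a net *simple* if it has depth 2, all hidden gates are rounding gates, the output gate has the identity as its activation function, and every node (including the inputs) has fan-out at most 1.

**Theorem 3.1**

*a) For every $t$ there are a simple net $\mathcal N$ with $O(t)$ programmable parameters and a boolean function that $\mathcal N$ can compute, but only with $\|\alpha\|\ge2^{2^t}$.*

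*b) EPAD reduces in polynomial time to the loading problem for simple nets and boolean samples. Hence this problem, and the loading problem for all rounding nets of fan-out one, are NEXP-complete.*

**Remark 3.2** These bounds depend on the absence of certain edges. Suppose that one also joins every input of a simple net to the output gate. For boolean inputs the integer parts of the hidden weights and biases can then be moved to the output gate. Afterwards each hidden gate takes values in $\{0,\dots,n\}$. Each gate is then described by linear inequalities in its own weights, with small integer coefficients. So polynomially many bits suffice, and the loading problem drops into NP.

**Proof of Theorem 3.1:** The first step in the proof of Theorem 2.1 shows that a nonempty set of consistent assignments always has interior points. Hence a sample can enforce constraints only up to some error. Lemma 3.4 shows that it can do this much. The remaining lemmas show how to make the errors harmless. We fix $\eta:=1/100$.

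**Definition 3.3** *A form is an affine function with integer coefficients. Its norm is the sum of the absolute values of its coefficients, including the constant term. A system is a finite list of linear constraints $\ell\ge0$ and divisibility constraints $c\mid u_1,\dots,u_r$, where $\ell,c,u_i$ are forms. With each divisibility constraint it tacitly contains the linear constraint $c-1\ge0$. The norm of a system is the maximal norm of its forms.*

*A real vector $v$ is a solution if all linear constraints hold and all $u_i(v)/c(v)$ are integers. It is an approximate solution if*

- *$\ell(v)\ge-\eta$ for every linear constraint, and*
- *for every divisibility constraint there are a real $c'$ (its modulus) and integers $m_i$ (its quotients) with $|c'-c(v)|\le\eta$ and $|u_i(v)-m_ic'|\le\eta$.*

**Lemma 3.4** *From a system $\Sigma$ of norm $\Lambda$ one can construct, in time polynomial in $\Lambda$ and the size of $\Sigma$, a simple net and a boolean sample $S$ with the following properties.*

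*a) If $\Sigma$ has a solution, then some assignment is consistent with $S$.*

*b) If $\alpha$ is consistent with $S$, then $\Sigma$ has an approximate solution whose quotients have absolute value at most $\|\alpha\|+1$.*

*For bounded $\Lambda$, the size of the net is linear in the number of variables and forms of $\Sigma$.*

**Proof:** We make all forms homogeneous by writing a new variable $v_0$ for the constant 1. Set $K:=2000\Lambda$. The following inputs are joined directly to the output gate: two *slack inputs*, $K$ *unit inputs*, and for each variable $v_j$ a group of $\Lambda$ *positive copies* and a group of $\Lambda$ *negative copies*. For each constraint $c\mid u_1,\dots,u_r$ there is a rounding gate with its own inputs $y,y',x_1,\dots,x_r$.

We identify a boolean input vector with the set $X$ of inputs that have value 1. For a form $\ell=\sum\ell_jv_j$, let $X_\ell$ contain for each $j$ exactly $|\ell_j|$ copies of $v_j$, with the sign of $\ell_j$. Let $F(X)$ be the value of the output gate at $X$ minus its value at $\emptyset$. It is a sum of separate contributions from the direct inputs and from the rounding gates.

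We put $(\emptyset,0)$ into $S$. For a consistent assignment we may then rescale the output gate so that $X$ is accepted if and only if $F(X)\ge1$. Each slack input on its own gets the label 0, so its weight is less than 1. The *lower test* for a set $X$ is the example that consists of $X$ and both slack inputs, with label 1. It forces $F(X)>-1$. The *test* for $X$ consists of the lower test and the example $(X,0)$. It forces $|F(X)|<1$. The rest of $S$ consists of:

1. the test for each pair of a positive and a negative copy of the same variable;
2. each unit input on its own, with label 1, and the set of all unit inputs together with one negative copy of $v_0$, with label 0;
3. the lower test for $X_\ell$, for each linear constraint $\ell\ge0$;
4. the tests for $\{y\}$, $\{y'\}$, $\{y,y'\}\cup X_{-c}$ and all $\{x_i\}\cup X_{-u_i}$, for each divisibility constraint.

For a), let $v$ be a solution, with $v_0=1$ and quotients $m_i$. We give weight $3/4$ to the slack inputs, weight 1 to the unit inputs, and weights $\pm Kv_j$ to the copies. Each rounding gate computes $\lfloor y/2+y'/2+\sum m_ix_i\rfloor$ and has outgoing weight $Kc(v)$. The output gate has bias 0, and $T_{out}=1$. Then $F=0$ on the sets in 1 and 4, $F\ge0$ on the sets in 3, and the examples in 2 are classified correctly.

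For b), let $v_j$ be the weight of the first positive copy of the $j$-th variable. By 1, the weight of every copy is within 2 of $\pm v_j$. Hence $|F(X_\ell)-\ell(v)|\le2\Lambda$ for every form $\ell$ of norm at most $\Lambda$. By 2 we have $v_0>K-2$. By 3 we have $\ell(v)>-1-2\Lambda$ for every linear constraint. In particular every divisor satisfies $c(v)>K-3-2\Lambda$.

Consider a rounding gate with outgoing weight $\beta$. Let $\Delta(X)\in\mathbf Z$ be its output at $X$ minus its output at $\emptyset$, and set

$$\delta:=\Delta(\{y,y'\})-\Delta(\{y\})-\Delta(\{y'\}).$$

The argument of the gate is affine, so $\delta$ is a sum of two fractional parts minus two fractional parts. Thus $\delta\in\{-1,0,1\}$. By 4,

$$|\beta\delta-c(v)|<3+2\Lambda,\qquad|\beta\Delta(\{x_i\})-u_i(v)|<1+2\Lambda.$$

The lower bound for $c(v)$ excludes $\delta=0$. We take the modulus $\beta\delta$ and the quotients $m_i:=\delta\Delta(\{x_i\})$, which satisfy $|m_i|\le\|\alpha\|+1$. After dividing $v$ and all moduli by $v_0$, every error is at most $(3+2\Lambda)/(K-2)\le\eta$. ∎

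For forms $x,y$ we write $x\ll y$ for the constraints

$$x\ge10,\qquad y\ge1,\qquad 2x\mid y,\qquad 2x+1\mid y.$$

For an integer $x\ge10$ they are solved by every positive multiple $y$ of $2x(2x+1)$. Consecutive divisors are used in [LOW] to force large integers. The next lemma shows that this works without integrality.

**Lemma 3.5** *In an approximate solution of $x\ll y$ one has $y\ge3x^2$, and one of the quotients is at least $x$.*

**Proof:** Let $c,c'$ be the two moduli and $m,m'$ the quotients. Since $y\ge1-\eta$, both quotients are at least 1. We have $|mc-m'c'|\le2\eta$ and $|c'-c-1|\le2\eta$. Hence

$$(m-m')c=m'(c'-c)+(mc-m'c')$$

lies between $(1-4\eta)m'$ and $(1+4\eta)m'$. So $m-m'\ge1$, and $m'\ge c/(1+4\eta)\ge1.9x$. It follows that $y\ge m'c'-\eta\ge3x^2$. ∎

We now represent integers as multiples of a large unit $U$. Let $\Phi$ be a system in the variables $x_1,\dots,x_N$. For a form $\ell=\ell_0+\sum\ell_ix_i$ set $\ell^*:=\ell_0U+\sum\ell_iv_i$. The system $\Phi^*$ has the variables $U,R,v_1,\dots,v_N$. It consists of

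- the constraint $U\mid v_1,\dots,v_N$;
- all constraints of $\Phi$ (the tacit ones included), with each form $\ell$ replaced by $\ell^*$;
- the constraints $-R\le u^*\le R$ for every dividend $u$ of $\Phi$.

If $x$ is an integer solution of $\Phi$ whose dividends have absolute value at most $k$, then $v:=Ux$ and $R:=kU$ solve $\Phi^*$ for every $U\ge1$.

**Lemma 3.6** *Let $\Phi$ have norm $\Lambda$. Suppose that an approximate solution of $\Phi^*$ satisfies $R\le kU$ and $U\ge k\Lambda$ for some $k\ge1$. Then the quotients $x_1,\dots,x_N$ of the constraint $U\mid v_1,\dots,v_N$ form an exact solution of $\Phi$.*

**Proof:** Let $U'\ge0.99k\Lambda$ be the modulus of that constraint. Every form $\ell$ of $\Phi$ satisfies $|\ell^*-U'\ell(x)|\le\Lambda\eta$. For a linear constraint this gives $U'\ell(x)\ge-(\Lambda+1)\eta>-U'$. Since $\ell(x)$ is an integer, $\ell(x)\ge0$.

Now let $c$ be a divisor in $\Phi$ and $u$ one of its dividends. Let $c'$ and $m$ be the corresponding modulus and quotient in $\Phi^*$. The tacit constraint $c-1\ge0$ gives $c^*\ge U-\eta$, so $c'\ge U-2\eta$. Also $|mc'|\le R+2\eta$. Hence $|m|\le2k$, and

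$$U'\,|u(x)-mc(x)|\le(1+|m|)(\Lambda+1)\eta\le6k\Lambda\eta<U'.$$

Therefore $u(x)=mc(x)$. ∎

To apply this lemma we need a short system that allows $R/U$ to be doubly exponential, but also bounds it *from above*. For exact integer solutions such systems were discovered in [BCP]. We need one that tolerates errors.

**Lemma 3.7** *For $k=3^{2^t}$ one can construct a system $\Psi_t$ of bounded norm, with $O(t)$ variables (among them $U$ and $R$) and $O(t)$ forms, with the following properties. It has a solution with $U\ge1$ and $R=kU$. Every approximate solution satisfies $U\ge k^4$ and $R\le2kU$.*

**Proof:** The system consists of $X_{2t+1}\ll X_{2t}\ll\dots\ll X_0$, the equation $R_0=3X_0$, and the constraints

$$y\ge1,\qquad3y\le X_i,\qquad X_i+x\mid R_i+y\tag{3}$$

for $0\le i<t$ and for both pairs $(x,y)=(X_{i+1},Y_{i+1})$ and $(x,y)=(Y_{i+1},R_{i+1})$. We set $U:=X_t$, $R:=R_t$ and $k_i:=3^{2^i}$.

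By Lemma 3.5, every approximate solution of the chain satisfies $X_i\ge3X_{i+1}^2$. Hence $X_i\ge9^{2^{t+1}}=k^4$ for $i\le t$. To get an exact solution of $\Psi_t$, take an integer solution of the chain and set $R_i:=k_iX_i$ and $Y_{i+1}:=k_iX_{i+1}$. Both quotients in (3) are then $k_i$.

For an approximate solution we show by induction that $|R_i-k_iX_i|\le k_i^2$. This is clear for $i=0$. Assume it for some $i<t$. Consider one of the two pairs, and suppose that $0\le k_ix\le X_i/2$. By (3) also $0\le y\le X_i/2$. The modulus $c'$ and the quotient $m$ of (3) satisfy

$$(m-k_i)c'=(R_i-k_iX_i)+(y-k_ix)+e,\qquad|e|\le(k_i+1)\eta\le k_i.$$

The right side has absolute value at most $k_i^2+k_i+X_i/2<X_i-\eta\le c'$. Hence $m=k_i$, and so

$$|y-k_ix|\le k_i^2+k_i.\tag{4}$$

The supposition holds for the first pair, since $k_iX_{i+1}\le X_{i+1}^2\le X_i/3$. Then (4) gives $k_iY_{i+1}\le2k_i^2X_{i+1}\le X_{i+1}^2$, so it holds for the second pair too. The two instances of (4) together yield

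$$|R_{i+1}-k_i^2X_{i+1}|\le(k_i+1)(k_i^2+k_i)\le k_i^4=k_{i+1}^2.$$

This completes the induction, and $R\le kU+k^2\le2kU$ follows. ∎

We can now complete the *proof of Theorem 3.1*. For a), apply Lemma 3.4 to the solvable system $X_0\ll X_1\ll\dots\ll X_{t+1}$, and take the boolean function computed by a consistent assignment. Every $\alpha$ that computes this function is consistent with the sample. By Lemmas 3.4 and 3.5 it satisfies $\|\alpha\|+1\ge9^{2^t}$.

For b), we first turn a given sentence into a system $\Phi$ that has an integer solution if and only if the sentence is true. For each atom $f\mid g$ we put $d\mid g-r$ and $0\le r\le d-1$ into $\Phi$, with new variables $d,r$. We add the conjunct $(f=0\vee d=f\vee d=-f)$ to the sentence, and replace the atom by $(f\ne0\wedge r=0)\vee(f=0\wedge g=0)$.

What remains can be written with $\wedge$, $\vee$ and atoms $\ell\ge0$. We take a new variable $M$, and for each subformula $\psi$ a variable $W_\psi$ with $M\mid W_\psi$ and $0\le W_\psi\le M$. We require

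$$W_{\psi\wedge\chi}\le W_\psi,\qquad W_{\psi\wedge\chi}\le W_\chi,\qquad W_{\psi\vee\chi}\le W_\psi+W_\chi,\qquad W_{\ell\ge0}\le\ell+M,$$

and $W_\psi=M$ for the whole formula. Then $W_\psi=M$ implies $\psi$. Conversely, a satisfying assignment extends to a solution if $M$ is large. Finally we eliminate large coefficients by repeated doubling, so that the norm $\Lambda$ of $\Phi$ is polynomial.

By (F1) we can choose a polynomially bounded $t$ such that $k=3^{2^t}\ge\Lambda$, and such that $\Phi$, if it has an integer solution, has one with all dividends of absolute value at most $k$. Apply Lemma 3.4 to $\Sigma:=\Phi^*\cup\Psi_t$, where the two parts share only $U$ and $R$.

If the sentence is true, then $\Sigma$ has a solution, and so there is a consistent assignment. If there is a consistent assignment, then $\Sigma$ has an approximate solution. It satisfies $R\le2kU$ and $U\ge k^4\ge2k\Lambda$ by Lemma 3.7. So $\Phi$ has an integer solution by Lemma 3.6, and the sentence is true. The last claim of the theorem follows from (F2) and Remark 2.2. ∎

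## 4 An Upper Bound for the Computational Power of Nets with Rounding Gates

In this section we also admit gates of *high order*, whose argument is a polynomial of bounded degree in the outputs of their predecessors. The fan-out is arbitrary.

**Theorem 4.1** *Let $(\mathcal N_n)_{n\in\mathbf N}$ be high order nets of depth $O(1)$ with $n$ inputs and $n^{O(1)}$ gates. Suppose that each gate is a rounding gate, or has a piecewise polynomial activation function of degree $O(1)$ with $n^{O(1)}$ pieces. Then for arbitrary real parameters the boolean functions computed by these nets are in nonuniform $TC^0$.*

**Remark 4.2** Without rounding gates this is Theorem 3.1 of [M]. That theorem does not apply here, since a rounding gate may use $2^n$ different pieces on boolean inputs. We combine the linearization from its proof with a splitting of coefficients into integer and fractional parts. The latter device is familiar from the theory of generalized polynomials (see [AK] for this theory).

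**Proof of Theorem 4.1:** We construct by induction on $l$ a set $Z_l$ of $n^{O(1)}$ boolean functions that contains the constant 1. Its members are computed by a circuit of linear threshold gates of constant depth and polynomial size. On $\{0,1\}^n$, the output of every node of depth at most $l$ is a real linear combination of them. We start with $Z_0=\{1,x_1,\dots,x_n\}$.

Let $g$ have depth $l+1$. Multiplying out, we can write its argument as $y=\sum_{j=1}^r\theta_jz_j$, where $r=n^{O(1)}$ and each $z_j$ is an AND of $O(1)$ members of $Z_l$. We write $[\,\cdot\,]$ for the truth value of a condition.

If $\gamma^g$ has the polynomial pieces $P_i$, then $\gamma^g(y)=\sum_i[t_i\le y<t_{i+1}]\,P_i(y)$. This is a linear combination of polynomially many ANDs, each of which involves $O(1)$ of the $z_j$ and at most two linear threshold functions of $z_1,\dots,z_r$.

If $g$ is a rounding gate, let $\theta_j':=\theta_j-\lfloor\theta_j\rfloor$. Since $0\le\sum_j\theta'_jz_j<r$, we have

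$$\lfloor y\rfloor=\sum_{j=1}^r\lfloor\theta_j\rfloor\,z_j+\sum_{i=1}^{r}\Big[\sum_{j=1}^r\theta'_jz_j\ge i\Big].$$

So only $r$ further threshold gates are needed, however large the $\theta_j$ are.

We obtain $Z_{l+1}$ by adding to $Z_l$ the boolean functions that occur in these expressions. The output of the net is given by one more threshold gate. Circuits of linear threshold gates of constant depth and polynomial size with real weights compute only functions in $TC^0$ ([Mu], [CSV]). ∎

## 5 PAC-Learning on a Neural Net with One Gate of Fan-out Two

We use Valiant's model for a fixed net with real inputs, as in section 4 of [M]. Let $\mathcal C_{\mathcal N}$ be the class of all functions $\mathcal N^\alpha$. A learner draws examples of a target in $\mathcal C_{\mathcal N}$ from an unknown distribution. With probability at least $1-\delta$ it must output a hypothesis of error at most $\varepsilon$. It is *proper* if its output is an assignment for $\mathcal N$ itself.

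**Theorem 5.1** *There is a fixed rounding net $\mathcal N$ of depth 3, in which one gate has fan-out 2 and all other nodes have fan-out at most 1, with the following properties.*

*a) The loading problem for $\mathcal N$ is undecidable, even for samples with a bounded number of examples.*

*b) There is no computable $\varphi$ such that every function on $\mathbf Q_a^n$ that $\mathcal N$ can compute is computed with $\|\alpha\|\le\varphi(a)$.*

*c) For some fixed $\varepsilon,\delta>0$, no proper PAC-learner for $\mathcal C_{\mathcal N}$ has a running time, on examples from $\mathbf Q_a^n$, that is bounded by a computable function of $a$.*

*d) $\mathcal C_{\mathcal N}$ has finite VC-dimension over $\mathbf R^n$. It is PAC-learnable in time polynomial in $1/\varepsilon$ and $1/\delta$, with the hypotheses given by a fixed larger net.*

**Remark 5.2** As in [M], time is measured on an arithmetic RAM with the uniform cost criterion. We assume that its program has rational constants. Part c) holds equally for Turing machines.

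The difficulty is not caused by irrational weights. The first step in the proof of Theorem 2.1 does not use the fan-out, so a search through all rational assignments finds a consistent one whenever there is one. The theorem says that the length of this search, and of any other, has no computable bound. By Theorem 2.1 the gate of fan-out 2 cannot be avoided.

**Proof of Theorem 5.1:** Kosovskii [K] showed that addition and divisibility lead to undecidability once a predicate of fixed polynomial growth is added. In the same spirit we reduce a diophantine problem to a system plus a single equation $T'=T^2$. The gate of fan-out 2 will provide both this equation and the hypotheses of Lemma 3.6.

Fix a recursively enumerable, undecidable set $B\subseteq\mathbf N$. By the theorem of Davis, Putnam, Robinson and Matiyasevich [Mat], $B$ is diophantine. Products can be expressed by squares, since $2xy=(x+y)^2-x^2-y^2$. Hence there is a fixed set $E$ of linear equations and equations $x_j=x_i^2$ that has a solution in natural numbers with $x_1=b$ if and only if $b\in B$.

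Let $\Phi_b$ be the system with the variables of $E$ and two further variables $T,T'$. It contains $x_1=b$, all $x_i\ge0$, the linear equations of $E$, and for each equation $x_j=x_i^2$ the constraints

$$x_i+10\ll T,\qquad x_j+1\le T,\qquad T+x_i\mid T'-x_j.$$

Consider an integer solution with $T'=T^2$. Then $T+x_i$ divides both $T^2-x_j$ and $T^2-x_i^2$, hence also $x_i^2-x_j$. Since $x_i^2$ and $x_j$ both lie in $[0,T)$, they are equal. So we have a solution of $E$. Conversely, a solution of $E$ with $x_1=b$ extends to integer solutions of $\Phi_b$ with $T'=T^2$ and arbitrarily large $T$, in which all dividends lie in $[0,T^2]$.

Let $\Lambda_b$ be the norm of $\Phi_b$, and let $v_T,v_{T'}$ be the variables of $\Phi_b^*$ that correspond to $T,T'$. With new variables $Z,Z'$, let $\Sigma_b$ consist of $\Phi_b^*$ and

$$R=v_{T'},\qquad Z\ge\Lambda_b,\qquad Z\ll Z'\ll U.$$

In addition we will force the three pairs

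$$(f_{1,0},f_{1,1})=(1,Z),\qquad(f_{2,0},f_{2,1})=(U,v_T),\qquad(f_{3,0},f_{3,1})=(v_T,v_{T'})$$

to have approximately the same ratio.

*The net.* We take the net and the sample of Lemma 3.4 for $\Sigma_b$ and make three changes.

First, we merge each group of copies, and also the group of unit inputs, into one input with integer values. This amounts to requiring equal weights within each group, as is the case for the weights in the proof of part a) of that lemma. So the lemma remains valid. Now the net does not depend on $b$, and the number of examples is bounded by a constant.

Second, we insert a gate with the heaviside function $y\mapsto[y\ge0]$ on each edge that enters a rounding gate. The sample uses only boolean values on these edges. On such values the new gate computes $0$, $1$, $x$ or $1-x$, and $x$ is possible. Hence the argument of each rounding gate is still affine, with coefficients of absolute value at most $\|\alpha\|$ for the inputs. So the lemma remains valid again.

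Third, we add inputs $\xi_1,\xi_2,\xi_3,s,s'$ and two gates. An identity gate $L$ receives $\xi_1,\xi_2,\xi_3$. A gate with the activation function $\rho(y)=\max(y,0)$ receives $L$ and $s$. Both gates and the input $s'$ are joined to the output gate. Thus $L$ has fan-out 2. The new inputs are 0 in the old examples.

We add the test for the input vector with $s=s'=1$ and all other inputs 0. For each $i\in\{1,2,3\}$, each $\sigma\in\{0,1\}$ and both signs, we add the test for the vector that has $\xi_i=\pm1$, $s=s'=\sigma$, and otherwise consists of $X_{\mp f_{i,\sigma}}$. This defines the net $\mathcal N$ and the sample $S_b$, which is computable from $b$.

*If $b\in B$, then some assignment is consistent with $S_b$.* Take an integer solution of $\Phi_b$ as above, with $T'=T^2$ and $T\ge\max(10,\Lambda_b)$. Set $Z:=T$, choose $Z'$ and $U$ with $Z\ll Z'\ll U$, multiply the solution by $U$, and set $R:=T^2U$. This solves $\Sigma_b$, and $f_{i,1}=Tf_{i,0}$ for all $i$. We use the weights of Lemma 3.4, and let $L:=K\sum_if_{i,0}\,\xi_i$. With $M:=K\max_if_{i,0}$, we let the new part contribute

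$$L+(T-1)\big(\rho(L+2Ms-M)-Ms'\big)$$

to the output. On the sample this is $L$ for $s=s'=0$, and $TL$ for $s=s'=1$. So all new tests are passed.

*If $\alpha$ is consistent with $S_b$, then $E$ has a solution with $x_1=b$ and all $x_i\le\|\alpha\|+1$.* We follow the proof of Lemma 3.4 b) up to the division by $v_0$. Let $\lambda_i$ be the weight of $\xi_i$. Let $\psi_\sigma(\lambda)$ be the change of the output when $s=s'=\sigma$ and the value of $L$ is increased by $\lambda$ from its value at $\xi=0$. The new tests give

$$|\psi_\sigma(\pm\lambda_i)\mp f_{i,\sigma}(v)|<4.$$

The function $\psi_\sigma$ is convex or concave, and $\psi_\sigma(0)=0$. Let $\kappa_\sigma$ be the slope of a supporting line at 0. Then $\psi_\sigma(\lambda)-\kappa_\sigma\lambda$ and $\psi_\sigma(-\lambda)+\kappa_\sigma\lambda$ are both nonnegative or both nonpositive. Therefore

$$|\psi_\sigma(\lambda_i)-\kappa_\sigma\lambda_i|\le|\psi_\sigma(\lambda_i)+\psi_\sigma(-\lambda_i)|<8.$$

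Thus $|f_{i,\sigma}(v)-\kappa_\sigma\lambda_i|<12$. We now divide $v$ and the $\lambda_i$ by $v_0>K-2$. This gives an approximate solution of $\Sigma_b$ with $|f_{i,\sigma}-\kappa_\sigma\lambda_i|\le\eta$ for all $i$ and $\sigma$.

The pair $(1,Z)$, where $Z\ge10-\eta$, shows that $\kappa_0\ne0$ and that $\tau:=\kappa_1/\kappa_0$ satisfies $0<\tau\le1.1Z$. The other two pairs give

$$|v_T-\tau U|\le(1+\tau)\eta,\qquad|v_{T'}-\tau v_T|\le(1+\tau)\eta.\tag{5}$$

By Lemma 3.5 we have $U\ge27Z^4$. Hence $U\ge2Z^2\Lambda_b$, and (5) implies $R\le2Z^2U$. So Lemma 3.6 applies with $k=2Z^2$. It yields an integer solution $(x,T,T')$ of $\Phi_b$. Its entries are quotients, and hence have absolute value at most $\|\alpha\|+1$.

Let $U'$ be the modulus from the proof of that lemma. Since $2(1+\tau)\eta\le Z$, it follows from (5) that $|T-\tau|\le Z/U'$ and $|T'-\tau T|\le Z/U'$. In particular $|T|\le2Z$, and

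$$|T'-T^2|\le|T'-\tau T|+|T|\,|\tau-T|\le(1+2Z)Z/U'<1.$$

So $T'=T^2$, and $x$ solves $E$.

These two implications prove a). The sample $S_b$ consists of points of $\mathbf Q_a^n$ for an $a$ that is computable from $b$. A bound $\varphi$ as in b) would therefore allow us to decide $B$, by searching for a solution of $E$ with entries at most $\varphi(a)+1$. This proves b).

For c), let $m$ bound the number of examples in $S_b$, and set $\varepsilon:=1/(2m)$ and $\delta:=1/2$. For $b\in B$, take a target that is consistent with $S_b$ and the uniform distribution on the points of $S_b$. With positive probability a proper learner outputs an assignment that is consistent with $S_b$. A computable bound for its running time gives a computable bound for the numbers that it can output. This would again decide $B$.

For d), observe that a rounding gate of $\mathcal N$ with $r$ predecessors receives only $r$ bits, even for real network inputs. We replace it by $2^r$ heaviside gates, one to recognize each bit pattern, and join these to the output gate. The result is a fixed first order net $\mathcal N'$ with piecewise linear activation functions, and $\mathcal C_{\mathcal N}\subseteq\mathcal C_{\mathcal N'}$. For every such net $\mathcal N'$ the class $\mathcal C_{\mathcal N'}$ has finite VC-dimension, and it is PAC-learnable by a fixed larger net in time polynomial in $1/\varepsilon$ and $1/\delta$ ([M], Remark 3.9, Theorem 4.1 and Remark 4.2). ∎
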